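# Unbounded Quantum Memory Advantage in Stabilizer Measurement Translation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual recurrent neural network on $n$ qumodes translates a sequence of displacement operators into their measurement outcomes. Anschuetz, Hu, Huang, and Gao showed that a locally Lipschitz classical online model needs latent dimension at least $n(n-3)/2$ for this task. We show that the classical cost also grows with the sequence length $k$. For $n\ge2$ and $k\ge n+4$, the optimal latent dimension is $\Theta(nk)$, assuming only continuous state updates and allowing arbitrary readouts. Storing the entire input is therefore optimal up to a constant factor, and no such model of fixed dimension can match two qumodes at all lengths. If the readouts are continuous as well, no latent space suffices. We also determine the cost at finite precision, with errors allowed and with no continuity assumption. For $k\ge n$ tokens with $b\ge2$ fractional bits, any constant success probability costs $\Theta(n^2b)$ classical bits, whereas $2nb$ qubits perform the task without error.

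## I. Introduction

A recurrent model must summarize its past before it knows what it will be asked next. Quantum contextuality [1] can make classical summaries expensive, because a valid answer to a measurement may depend on which compatible measurements preceded it. Kleinmann et al. [2] formulated this as a memory cost. Karanjai, Wallman, and Bartlett [3] showed that exact simulation of $n$-qubit stabilizer operations takes $\Omega(n^2)$ bits, and Gao et al. [4] used contextuality to separate quantum generative models from hidden Markov models.

Counting states is not enough for neural networks, whose memory is a real vector. Anschuetz, Hu, Huang, and Gao [5] therefore studied the *dimension* of the latent space. They introduced contextual recurrent neural networks (CRNNs), together with a task called stabilizer measurement translation that a CRNN performs with $n$ qumodes. Their main theorem states that a locally Lipschitz online model of dimension below $n(n-3)/2$ fails on some sequence of length $n+2$.

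Anschuetz and Gao [6] obtained larger separations by enlarging the quantum model. With hypergraph operations of degree $d$, they proved a lower bound of $\binom nd-1$ under smoothness and nondegeneracy assumptions. For fixed $n$, the bounds of Refs. [5, 6] do not grow with the sequence length. Montina [7] bounded the number of continuous variables in Markovian models of all of quantum theory in a given Hilbert space. Other recent separations count discrete memory states [8–10]. These include an unbounded separation by Ng et al. [10], for games in which a classical agent tracks a rotation, so that one continuous coordinate suffices.

Here we keep the task and the quantum model of Ref. [5] and determine the classical cost up to a constant factor. On sequences of length $k$, every correct model with continuous updates has latent dimension at least

$$\frac{(n-1)(k-4)}{2}-\frac{n^2}{8}.$$

Dimension $2n(k-1)$ is enough to store the input. The separation is thus unbounded already at $n=2$. Our proof places no condition on how outputs are computed from the latent state. This freedom is necessary for the problem to have a finite answer: we show that a model with continuous updates and continuous readouts always fails within four tokens.

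These results, like those of Ref. [5], concern exact real arithmetic. The authors of Ref. [5] suspected that infinite precision is not needed for a separation, and we confirm this with a tight bound. For tokens with $b$ fractional bits, the classical cost is $\Theta(n^2b)$ bits at any constant success probability. The closest earlier results concern qubits: the exact bound of Ref. [3], and the exact and bounded-error communication bounds of Anselm, Ding, Gilboa, and Grewal [11] for sampling from graph states. Those problems can be solved with $O(n^2)$ bits. The new feature of our bound is the factor $b$.

## II. Classical and Quantum Online Models

### A. Classical Online Models

An *online model* consists of a latent space $L$, an initial state $\lambda_0\in L$, and maps

$$\lambda_t=F_t(\lambda_{t-1},v_t),\qquad y_t=G_t(\lambda_{t-1},v_t).$$

Here $v_t$ is the input token and $y_t$ is the output token. We call $F_t$ the *update* and $G_t$ the *readout*. Both may depend on $t$.

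For real inputs, $L$ may be any metrizable space, and $\dim L$ is its covering dimension. Thus $\dim L\le d$ means that every finite open cover has a finite open refinement in which each point lies in at most $d+1$ sets. For a manifold this is the usual dimension. For a finite input alphabet, we measure memory in bits, by $\log_2|L|$.

A randomized model is a distribution over deterministic ones, indexed by a seed that is independent of the input. The seed does not count as memory.

### B. The Quantum Model

Write $\chi(s)=e^{2\pi i s}$. For $v=(x,z)$ and $v'=(x',z')$ in $\mathbb R^n\times\mathbb R^n$, let

$$\omega(v,v')=x\cdot z'-z\cdot x'.$$

In units where $[\hat q_j,\hat p_l]=\frac i2\delta_{jl}$, the continuous variable Pauli operators $W(x,z)=\exp\big(2i\sqrt\pi\,(z\cdot\hat q-x\cdot\hat p)\big)$ satisfy

$$W(u+v)=\chi\big(\tfrac12\omega(u,v)\big)\,W(u)W(v).\tag{1}$$

In particular, $W(u)$ and $W(v)$ commute exactly when $\omega(u,v)\in\mathbb Z$. Our tokens differ from those of Ref. [5] only by a fixed linear change of coordinates.

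The CRNN starts in the Gottesman–Kitaev–Preskill (GKP) state [12] fixed by all $W(e_l,0)$ and $W(0,e_l)$, where the $e_l$ are the standard basis vectors. On input $v_t$ it measures $W(v_t)$ projectively. It outputs the phase $y_t\in\mathbb R/\mathbb Z$ of the observed eigenvalue $\chi(y_t)$.

### C. The Translation Task

We describe the possible outcomes with the stabilizer formalism. At time $t$ there is a subgroup $S_t\subset\mathbb R^{2n}$ on which $\omega$ is integer valued, and a function $\varphi_t:S_t\to\mathbb R/\mathbb Z$. These record that $W(u)$ has eigenvalue $\chi(\varphi_t(u))$ for $u\in S_t$.

**Definition 1** ($(k,n)$ stabilizer measurement translation). Let $S_0=\mathbb Z^{2n}$ and $\varphi_0(x,z)=x\cdot z/2$. On input $v_t\in\mathbb R^{2n}$, an output $y_t$ is *allowed* if $jy_t=\varphi_{t-1}(jv_t)$ for every integer $j$ with $jv_t\in S_{t-1}$. After an allowed output, set

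$$S_t=\{u+jv_t:\ u\in S_{t-1},\ \omega(u,v_t)\in\mathbb Z,\ j\in\mathbb Z\},$$

$$\varphi_t(u+jv_t)=\varphi_{t-1}(u)+jy_t+\tfrac j2\,\omega(u,v_t).$$

A translation $(y_1,\dots,y_k)$ of $(v_1,\dots,v_k)$ is *correct* if every output is allowed.

An allowed output always exists, since the integers $j$ with $jv_t\in S_{t-1}$ form a cyclic group. Our lower bounds use only the initial state and three rules, which follow from Eq. (1) and the projection postulate.

- **(R1)** $v_t\in S_t$ and $\varphi_t(v_t)=y_t$.
- **(R2)** If $u\in S_{t-1}$ and $\omega(u,v_t)\in\mathbb Z$, then $u\in S_t$ and $\varphi_t(u)=\varphi_{t-1}(u)$.
- **(R3)** $S_t$ is a group, and $\varphi_t(u+u')=\varphi_t(u)+\varphi_t(u')+\frac12\omega(u,u')$ on it.

We call a model *correct* if it translates every input correctly. An incorrect translation has quantum probability zero, so producing one gives infinite backward cross entropy. This is the failure criterion of Ref. [5].

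## III. Bounds on Classical Memory

Our main result determines the optimal latent dimension up to a constant factor.

**Theorem 1** (Latent dimension grows with sequence length). *Let $n\ge2$ and $k\ge6$, and write $k-4=Tn+r$ with $0\le r<n$. Every correct online model for the $(k,n)$ task with continuous updates and arbitrary readouts satisfies*

$$\dim L\ \ge\ M(k,n):=T\binom n2+\binom r2=\frac{(n-1)(k-4)-r(n-r)}2 .$$

*There is a correct model with linear updates and $L=\mathbb R^{2n(k-1)}$. In particular, the optimal dimension is $\Theta(nk)$ for $k\ge n+4$.*

*Proof sketch.* We divide the first $k-4$ tokens into blocks, each of which measures the stabilizers of a weighted graph. Suppose three graphs give one edge the weights $0$, $\frac14$, and $\frac12$. We show that four further tokens expose any model that confuses them, whatever the other weights are.

A later block generally destroys the stabilizers prepared by an earlier one, so it might seem that only the last block must be stored. Continuity prevents this. The model must distinguish the graphs of a block when all later tokens are zero. By compactness, it still distinguishes them when the later tokens are small. Small tokens can nevertheless prepare a new graph, because measuring $W(v/N)$ fixes the value of $W(v)$. Choosing the scales of the blocks one after another makes the model retain all $M(k,n)$ edge weights at once. Lebesgue's covering theorem then bounds the dimension. The full proof is in Appendix A. ∎

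For two qumodes the lower bound is $\lfloor k/2\rfloor-2$. When $n$ and $k/n$ are both large, the upper and lower bounds differ by a factor $4+o(1)$.

The online models of Ref. [5] are defined by locally Lipschitz cells that return both the new latent state and the output. For such models the restriction on the dimension can be removed altogether.

**Theorem 2** (Continuous readouts always fail). *Let $n\ge2$ and $k\ge4$. No online model with continuous updates and continuous readouts is correct on the $(k,n)$ task, whatever its latent space.*

At $k=n+2$, Theorem 2 replaces the threshold $n(n-3)/2$ of Ref. [5] by infinity. For the larger class with arbitrary readouts, Theorem 1 gives $(n-2)(n-3)/2$ at that length, and it exceeds $n(n-3)/2$ from $k=n+3$ onward. As in Ref. [5], both theorems apply to a randomized model one seed at a time, and the failing input may depend on the seed.

We next allow errors and drop continuity. Let $Q=2^b$, and restrict the tokens to the alphabet

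$$\Sigma_b=Q^{-1}\{0,1,\dots,2Q^2-1\}^{2n}.$$

Each entry is a fixed-point number with $2b+1$ bits, of which $b$ are fractional.

**Theorem 3** (Finite precision memory cost). *Let $b\ge2$, and consider the $(k,n)$ task with tokens in $\Sigma_b$.*

1. *It can be performed without error with $2nb$ qubits of memory, or with $4n(2n+1)b$ classical bits.*
2. *For every integer $\nu$ with $13000\le\nu\le\min(n,k)$, there is an input distribution on which every randomized online model with at most $10^{-5}\nu^2b$ bits of memory gives a correct translation with probability at most $(7/8)^{\lfloor k/\nu\rfloor}$.*

Take $\nu$ to be a small constant multiple of $n$. For $k\ge n$ and large $n$, it follows that every fixed positive success probability costs $\Theta(n^2b)$ bits, uniformly in $b$ and $k$. Hence a network whose latent coordinates have $O(b)$ bits needs $\Omega(n^2)$ of them. We have not optimized the constants.

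*Proof sketch.* The input prepares a random weighted graph, isolates one of $\Omega(\nu^2)$ edge-disjoint subgraphs of constant size, and asks for the phase of a random stabilizer of that subgraph. A Fourier estimate shows that a fixed latent state answers well on a given subgraph with probability at most $2^{-8b}$. This holds however the model chose its earlier outcomes. The subgraphs are independent, so $2^{\Omega(\nu^2b)}$ latent states are needed. The full proof is in Appendix B. ∎

## IV. Outlook

The original CRNN already has an unbounded memory advantage over classical models with continuous updates. Higher-degree interactions are not needed. Contextuality forces a classical model to store each graph it is given, and continuity keeps it from erasing that graph when the next one arrives.

The growth with $k$ relies on exact arithmetic: at fixed precision, Theorem 3 shows that the cost saturates at $\Theta(n^2b)$ bits. We do not know whether growth with $k$ persists for smooth randomized models that may err with constant probability on real inputs. We also leave open the leading constant in Theorem 1 and the case of a single qumode. Our results concern online models, and we make no claim about encoder-decoder models or about training.

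## Appendix A: Proofs of the Dimension Bounds

We first prove a contextuality lemma and a topological lemma, and then combine them.

### 1. A Contextuality Test for One Edge

Using contextuality to keep three stabilizer states from sharing a latent state is an idea from Refs. [3–5]. The version below tests a single edge, and tolerates arbitrary weights on all other edges.

Fix modes $i\ne j$. Let $A^0,A^1,A^2$ be real symmetric $n\times n$ matrices with zero diagonal and $A^a_{ij}=a/4$. For $x$ in the span of $e_i$ and $e_j$, put

$$u_a(x)=(x,A^ax),\qquad g(x)=u_0(x)+u_2(x)-2u_1(x)=\big(0,(A^0+A^2-2A^1)x\big).$$

The $\{i,j\}\times\{i,j\}$ block of $A^0+A^2-2A^1$ vanishes. For $x,x'$ in this span we therefore have

$$\omega\big(u_a(x),u_a(x')\big)=\omega\big(g(x),u_a(x')\big)=\omega\big(g(x),g(x')\big)=0,\tag{A1}$$

$$\omega\big(u_0(x),u_2(x)\big)=x\cdot(A^2-A^0)x=x_ix_j.\tag{A2}$$

Say that a stabilizer group has *type $a$* if it contains $u_a(e_i)$, $u_a(e_j)$, $g(e_i)$, and $g(e_j)$. Let $X=\{e_i,e_j,e_i+e_j\}$. For $f:X\to\mathbb R/\mathbb Z$, define

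$$\Delta f=f(e_i+e_j)-f(e_i)-f(e_j).$$

**Lemma 1** (Edge test). *Let $(S,\varphi)$ be a stabilizer group of type $a$ with its phase function. For each $x\in X$, let $(y(x),y'(x))$ be allowed outputs for the two tokens $(u_0(x),u_2(x))$, starting from $(S,\varphi)$. Then*

$$\Delta y=0\ \text{ if }a=0,\qquad \Delta y'=0\ \text{ if }a=2,\qquad \Delta y+\Delta y'=\tfrac12\ \text{ if }a=1.$$

*In particular, no pair of functions $y,y'$ works for groups of all three types, whatever their phases.*

*Proof.* If $a=0$, rules (R1) and (R2) give $y(x)=\varphi(u_0(x))$. Then $\Delta y=0$ by (R3) and Eq. (A1).

If $a=2$, the element $u_2(x)$ survives the first token with its phase, by Eq. (A2) and (R2). Hence $y'(x)=\varphi(u_2(x))$, and $\Delta y'=0$ in the same way.

If $a=1$, then $s(x):=u_0(x)+u_2(x)=2u_1(x)+g(x)$ lies in $S$. By Eq. (A2), $s(x)$ survives both tokens, and $u_0(x)$ survives the second. Applying (R3) after both measurements gives

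$$\varphi(s(x))=y(x)+y'(x)+\tfrac12x_ix_j .$$

By Eq. (A1), $\omega(s(e_i),s(e_j))=0$, so $\Delta$ of the left side is zero. Finally, $\Delta$ of $\frac12x_ix_j$ is $\frac12$. ∎

**Corollary 1.** *Consider a correct online model and three input prefixes of length $k-4$, indexed by $a=0,1,2$. Suppose the stabilizer group after prefix $a$ contains $u_a(e_i)$ and $u_a(e_j)$. Then the three prefixes do not all lead to the same latent state.*

*Proof.* Suppose they do, and append the tokens $g(e_i),g(e_j)$ to each. The three latent states remain equal. By Eq. (A1), (R1), and (R2), the group in run $a$ now has type $a$. The model's responses to the last two tokens $(u_0(x),u_2(x))$ define the same functions $y,y'$ in all three runs. This contradicts Lemma 1. ∎

### 2. From Three Slices to Dimension

We use Lebesgue's covering theorem [13]: *if finitely many closed sets cover $[0,1]^M$ and none meets two opposite faces, then some $M+1$ of them have a common point.* The same holds for relatively open sets, since a finite open cover can be shrunk to a closed cover.

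The next lemma is a standard consequence. Stronger statements about connected subsets of fibers appear in Ref. [14].

**Lemma 2** (Three slices). *Let $M\ge1$, and let $f:[0,1]^M\to L$ be a continuous map to a metrizable space. Suppose that for each coordinate $c$, the three sets*

$$E_{c,a}=f\big(\{\theta:\theta_c=a/2\}\big),\qquad a=0,1,2,$$

*have no common point. Then $\dim L\ge M$.*

*Proof.* Each $E_{c,a}$ is compact. By hypothesis, the open sets $L\setminus\bigcup_cE_{c,\alpha_c}$, for $\alpha\in\{0,1,2\}^M$, cover $L$. Suppose $\dim L<M$. Then this cover has a finite open refinement in which each point lies in at most $M$ sets.

Take the preimages of these sets under $f$, and split each preimage into its connected components. The components are relatively open because the cube is locally connected. Choose a finite subcover by components. Each point of the cube lies in at most $M$ of its members.

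For every $c$, each member misses one of the slices $\theta_c=0,\frac12,1$. A connected set that meets both outer slices also meets the middle one. Hence no member meets two opposite faces, contradicting Lebesgue's theorem. ∎

### 3. Proof of Theorem 1

*The inputs.* Divide the first $k-4$ positions into $T$ blocks of length $n$, followed by one block of length $r$ if $r>0$. Let there be $J$ blocks in total, with lengths $n_1,\dots,n_J$, and put $M=M(k,n)$. Index the coordinates of $\theta\in[0,1]^M$ by triples $c=(\beta,i,j)$ with $1\le\beta\le J$ and $1\le i<j\le n_\beta$.

Let $A_\beta(\theta)$ be the symmetric $n\times n$ matrix with entry $\theta_{(\beta,i,j)}/2$ at $(i,j)$ and $(j,i)$ for these pairs, and zeros elsewhere. Given scales $\delta\in[0,1]^J$, fill block $\beta$ with the tokens

$$\delta_\beta\,\big(e_l,\ A_\beta(\theta)e_l\big),\qquad l=1,\dots,n_\beta .$$

Let $\Lambda_\delta(\theta)$ be the latent state after all $k-4$ tokens. It is jointly continuous in $(\delta,\theta)$.

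Say that $\delta$ *resolves* the coordinate $c$ if there are no $\theta^0,\theta^1,\theta^2\in[0,1]^M$ with

$$\theta^a_c=a/2\quad(a=0,1,2),\qquad \Lambda_\delta(\theta^0)=\Lambda_\delta(\theta^1)=\Lambda_\delta(\theta^2).\tag{A3}$$

By Lemma 2, it suffices to find one $\delta$ that resolves every coordinate.

*Step 1: the set of $\delta$ resolving $c$ is relatively open.* The tuples $(\delta,\theta^0,\theta^1,\theta^2)$ satisfying Eq. (A3) form a closed subset of a compact space. Their projection onto $\delta$ is therefore compact. The set in question is its complement.

*Step 2: the last nonzero block is resolved.* Suppose $\delta_\beta=1/N$ for a positive integer $N$, and $\delta_{\beta'}=0$ for all $\beta'>\beta$. We claim that $\delta$ resolves every coordinate $c=(\beta,i,j)$, whatever the earlier scales are.

Since $A_\beta(\theta)$ is symmetric, $\omega$ vanishes on each pair of tokens in block $\beta$. All later tokens are zero. By (R1) and (R2), every token of block $\beta$ lies in $S_{k-4}$, and so does its $N$-th multiple $(e_l,A_\beta(\theta)e_l)$. If Eq. (A3) held, the matrices $A^a=A_\beta(\theta^a)$ would have $A^a_{ij}=a/4$, and the three prefixes would contradict Corollary 1.

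*Step 3: choosing the scales.* By Step 2, $(1,0,\dots,0)$ resolves all coordinates of block 1. Suppose $(\delta_1,\dots,\delta_{\beta-1},0,\dots,0)$ resolves all coordinates of the first $\beta-1$ blocks. There are finitely many of these, so by Step 1 they are also resolved by

$$(\delta_1,\dots,\delta_{\beta-1},1/N,0,\dots,0)$$

for a sufficiently large integer $N$. By Step 2, this vector also resolves the coordinates of block $\beta$. Induction gives a $\delta$ that resolves all $M$ coordinates. Hence $\dim L\ge M$.

*The upper bound.* Keep the previous $k-1$ tokens in a shift register, which is a linear update on $\mathbb R^{2n(k-1)}$. Fix a rule that selects an allowed output for every stabilizer group, phase function, and token. The readout replays this rule on the stored prefix and then applies it to the current token. ∎

*Remark.* The unbounded growth does not depend on the behavior of the model near the zero token. Let $n\ge3$, $k\ge7$, and $w=(0,e_n)$. Use $w$ as the first token. Then run the construction on the other $n-1$ modes, adding $w$ to each of its $k-5$ tokens. All these tokens have $\omega=0$ with $w$, so $w$ stays in the stabilizer group and can be subtracted in Step 2. This gives $\dim L\ge M(k-1,n-1)$, using continuity only on tokens of norm at least one.

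### 4. Proof of Theorem 2

Take $(i,j)=(1,2)$, and let all entries of $A^a$ other than $A^a_{12}=A^a_{21}=a/4$ be zero. Then $g=0$. After the two tokens $u_a(e_1)/N$ and $u_a(e_2)/N$, the stabilizer group has type $a$. Call the resulting latent state $\lambda_{a,N}$. As $N\to\infty$, all three sequences $\lambda_{a,N}$ converge to the state $\lambda_*$ reached after two zero tokens.

For $\lambda\in L$ and $x\in X$, let $y_\lambda(x)$ and $y'_\lambda(x)$ be the outputs at steps 3 and 4 when the model is in state $\lambda$ after step 2 and receives $(u_0(x),u_2(x))$. These are continuous in $\lambda$. If the model were correct, applying Lemma 1 at each $\lambda_{a,N}$ and taking limits would give

$$\Delta y_{\lambda_*}=0,\qquad \Delta y'_{\lambda_*}=0,\qquad \Delta y_{\lambda_*}+\Delta y'_{\lambda_*}=\tfrac12$$

in $\mathbb R/\mathbb Z$, which is impossible. ∎

*Remark.* The appendix of Ref. [5] uses a variant of the task in which the first $n$ tokens are homodyne measurements. Such a measurement fixes the phases of all real multiples of its token, so it supplies every stabilizer used above. The lower bound of Theorem 1 carries over for $k\ge n+4$, because $\omega$ vanishes on the first block. Theorem 2 carries over for $k\ge n+2$: insert the tokens $(0,e_l)/N$, for $3\le l\le n$, before the last two tokens.

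## Appendix B: Proofs of the Finite Precision Bounds

Throughout this appendix, $Q=2^b\ge4$, $D=Q^2$, and $\chi_D(s)=\chi(s/D)$. All averages are uniform.

### 1. Upper Bounds

With tokens in $\Sigma_b$, we always have $S_t\subset Q^{-1}\mathbb Z^{2n}$. Every element of $Q\mathbb Z^{2n}$ starts with phase zero, since $Q$ is even, and it survives every token by (R2). Thus at all times

$$Q\mathbb Z^{2n}\subset S_t,\qquad \varphi_t=0\ \text{ on }Q\mathbb Z^{2n},\qquad D\varphi_t(u)=\varphi_t(Du)=0\ \text{ for }u\in S_t.\tag{B1}$$

For the quantum bound, let $\mathsf X_l$ and $\mathsf Z_l$ be the shift and clock operators on $n$ qudits of dimension $D$. For integer vectors $x,z$, the operators

$$W(x/Q,z/Q)=\chi\big(x\cdot z/(2D)\big)\,\mathsf X^x\mathsf Z^z$$

satisfy Eq. (1). Start each qudit in the normalized state proportional to $\sum_{j=0}^{Q-1}|jQ\rangle$, which is fixed by $\mathsf X^Q$ and $\mathsf Z^Q$. Projective measurements then give correct translations, using $n\log_2D=2nb$ qubits of memory.

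The classical bound is the usual stabilizer tableau [15]. The group $S_t/Q\mathbb Z^{2n}$ embeds in $\mathbb Z_D^{2n}$, so $2n$ elements generate it. By (R3) and Eq. (B1), representatives of these elements and their phases determine $(S_t,\varphi_t)$. Each representative and its phase take $(2n+1)\cdot2b$ bits. This proves part 1 of Theorem 3.

### 2. Two Fourier Estimates

Let $m=76$, and let $B$ be a uniformly random symmetric $m\times m$ matrix over $\mathbb Z_D$ with zero diagonal. For $\psi:\mathbb Z_D^m\times\mathbb Z_D^m\to\mathbb C$ and $a,\theta\in\mathbb Z_D^m$, define

$$H_\psi(a,\theta)=\mathbb E_h\,\psi(h,a+2Bh)\,\chi_D(\theta\cdot h).$$

The first estimate uses the Cauchy–Schwarz argument familiar from Lindsey's lemma.

**Lemma 3** (Fourth moment bound). *Let $|\psi|\le1$, let $c$ be odd, and put $V(\ell)=\mathbb E_a|H_\psi(a,\ell+ca)|^2$. Then*

$$\mathbb E_B\sum_{\ell\in\mathbb Z_D^m}V(\ell)^2\le Q^{2-m/2}.$$

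*Proof.* For $\xi=(h,z)$ and $\gamma=(g,g')$ in $\mathbb Z_D^{2m}$, write $[\xi,\gamma]=z\cdot g-h\cdot g'$. Define

$$R(\gamma)=\mathbb E_\xi\,\psi(\xi+\gamma)\,\overline{\psi(\xi)}\,\chi_D\big(c[\xi,\gamma]\big).$$

This function does not depend on $B$, and $|R|\le1$.

Expand the square in $V(\ell)$ using the variables $h+g$ and $h$, and substitute $z=a+2Bh$. Since $B$ is symmetric, $a\cdot g=z\cdot g-h\cdot2Bg$. Hence $V(\ell)=\mathbb E_g\,R(g,2Bg)\,\chi_D(\ell\cdot g)$, and Parseval's identity gives

$$\sum_\ell V(\ell)^2=\mathbb E_g|R(g,2Bg)|^2.\tag{B2}$$

We next bound the total weight of $R$. We have

$$\mathbb E_\gamma|R(\gamma)|^2=\mathbb E_{\xi,\xi',\gamma}\,\psi(\xi+\gamma)\overline{\psi(\xi)}\,\overline{\psi(\xi'+\gamma)}\psi(\xi')\,\chi_D\big(c[\xi-\xi',\gamma]\big).$$

Substitute $\sigma=\xi+\xi'+\gamma$. Then $\xi+\gamma=\sigma-\xi'$ and $\xi'+\gamma=\sigma-\xi$, while

$$[\xi-\xi',\gamma]=[\xi,\sigma]-[\xi',\sigma]-2[\xi,\xi'].$$

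For fixed $\sigma$, the average therefore has the form $\mathbb E_{\xi,\xi'}\,\alpha(\xi)\beta(\xi')\,\chi_D(-2c[\xi,\xi'])$ with $|\alpha|,|\beta|\le1$. Apply Cauchy–Schwarz in $\xi$ and use orthogonality of characters. The squared modulus of this average is at most

$$\Pr_{\xi',\xi''}\big[2c(\xi'-\xi'')=0\big]=(2/D)^{2m},$$

because $c$ is odd. It follows that

$$\sum_\gamma|R(\gamma)|^2\le D^{2m}(2/D)^m=(2D)^m.\tag{B3}$$

Finally we average Eq. (B2) over $B$. The probability that all entries of $g$ are divisible by $Q$ is $Q^{-m}$. For any other $g$, some $2g_i$ has additive order at least $Q$. Condition on the entries of $B$ outside row and column $i$. The entries $(2Bg)_l$ with $l\ne i$ are then independent, and each is uniform on a coset of the subgroup generated by $2g_i$. So $2Bg$ takes each value with probability at most $Q^{-(m-1)}$. By Eq. (B3),

$$\mathbb E_{B,g}|R(g,2Bg)|^2\le Q^{-m}+D^{-m}Q^{-(m-1)}(2D)^m\le2Q\,(2/Q)^m\le Q^{2-m/2},$$

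where the last step uses $Q\ge4$. ∎

In the application, the model chooses its own earlier outcomes, which gives it control of a linear phase $\ell$. The next lemma shows that one such phase rarely helps with two kinds of queries at once.

**Lemma 4** (Two kinds of queries). *Fix $f_1,f_2:\mathbb Z_D^m\times\mathbb Z_D^2\times\mathbb Z_D^m\to\mathbb C$, bounded in modulus by one. Let $a_1,a_2\in\mathbb Z_D^m$ be uniform, independent of each other and of $B$. Define*

$$C_j(\ell)=\mathbb E_h\,f_j\big(h,\,(2a_1\cdot h,\,2a_2\cdot h),\,a_j+2Bh\big)\,\chi_D\big((\ell+a_j)\cdot h\big).$$

*The probability that some $\ell\in\mathbb Z_D^m$ satisfies both $|C_1(\ell)|\ge\frac14$ and $|C_2(\ell)|\ge\frac14$ is at most $Q^{-8}$.*

*Proof.* Expand in the middle variable:

$$f_j(h,s,z)=\sum_{u\in\mathbb Z_D^2}f_{j,u}(h,z)\,\chi_D(u\cdot s),\qquad |f_{j,u}|\le1.$$

Writing $H_{j,u}$ for $H_{f_{j,u}}$, we obtain

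$$C_j(\ell)=\sum_uH_{j,u}\big(a_j,\ \ell+a_j+2u_1a_1+2u_2a_2\big).$$

Suppose the event occurs at $\ell$. Then some term $u$ of $C_1(\ell)$ and some term $u'$ of $C_2(\ell)$ both have modulus at least $1/(4D^2)$. Set

$$\ell^*=\ell+2u_1'a_1+2u_2a_2,\qquad c_1=1+2u_1-2u_1',\qquad c_2=1+2u_2'-2u_2 .$$

The second arguments of these two terms are $\ell^*+c_1a_1$ and $\ell^*+c_2a_2$. Therefore

$$Y_{u,u'}:=\sum_{\eta\in\mathbb Z_D^m}\big|H_{1,u}(a_1,\eta+c_1a_1)\big|^2\,\big|H_{2,u'}(a_2,\eta+c_2a_2)\big|^2\ \ge\ (4D^2)^{-4}.$$

Now fix $u$ and $u'$, so that $c_1$ and $c_2$ are fixed and odd. Averaging $Y_{u,u'}$ over $a_1$ and $a_2$ gives $\sum_\eta V_1(\eta)V_2(\eta)$, for two functions of the kind in Lemma 3. Since $V_1V_2\le\frac12(V_1^2+V_2^2)$, that lemma gives $\mathbb E\,Y_{u,u'}\le Q^{-36}$. By Markov's inequality and a union bound over the $D^4$ pairs $(u,u')$, the probability of the event is at most

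$$D^4\,(4D^2)^4\,Q^{-36}=256\,Q^{-12}\le Q^{-8}.\qquad∎$$

### 3. Proof of the Lower Bound in Theorem 3

*The subgraphs.* Let $p$ be the largest prime not exceeding $\nu/156$. Then $p\ge79$, and $p>\nu/312$ by Bertrand's postulate. We use $N=78p\le\nu/2$ of the modes, labeled by $\{1,\dots,78\}\times\mathbb F_p$. Consider the $P=p^2$ lines

$$K=\{(i,\alpha+\beta i):1\le i\le78\},\qquad\alpha,\beta\in\mathbb F_p.$$

Two lines share at most one mode, and $P\ge10^{-5}\nu^2$.

Let $A$ be a random symmetric integer matrix on these $N$ modes. Its diagonal is zero, as are its entries between $\{1\}\times\mathbb F_p$ and $\{2\}\times\mathbb F_p$. Its other entries are uniform in $\{0,\dots,D-1\}$ and independent up to symmetry. The principal submatrices $A_K$ are then independent, and each has the form

$$A_K=\begin{pmatrix}0&0&a_1^{\mathsf T}\\0&0&a_2^{\mathsf T}\\a_1&a_2&B\end{pmatrix},$$

with $(a_1,a_2,B)$ distributed as in Lemma 4. Vectors and matrices on a subset of the modes are extended by zeros.

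*The input distribution.* One *round* consists of three steps.

1. Sample $A$. Give the tokens $(e_l,Ae_l)/Q$ for all $N$ modes $l$, in a fixed order.
2. Sample a uniform line $K$. Give the tokens $(0,e_l)/Q$ for those of the $N$ modes outside $K$, in a fixed order.
3. Sample $j\in\{1,2\}$ and $h\in\{0,\dots,D-1\}^m$ uniformly. Let $x=(e_j,2h)\in\mathbb Z^2\times\mathbb Z^m$, regarded as a vector on $K$. Let $z$ be $A_Kx$ with its entries reduced modulo $D$ to $\{0,\dots,D-1\}$. Give the token $(x,z)/Q$.

These are $2N-77\le\nu$ tokens from $\Sigma_b$. The input consists of $\lfloor k/\nu\rfloor$ independent rounds, padded with zeros to length $k$.

By averaging over the seed, it suffices to treat a deterministic model. It has at most $2^{bP}=Q^P$ latent states. Fix a round and condition on the inputs of all earlier rounds, assuming that they were translated correctly. We show that this round is translated correctly with probability at most $7/8$. Multiplying over the rounds then proves the theorem.

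*The correct answer.* Fix $A$ and $K$. If an output in steps 1 or 2 is not allowed, the round has already failed, so assume that all are allowed.

The form $\omega$ vanishes on pairs of tokens within step 1 and within step 2. It also vanishes between $(e_l,Ae_l)/Q$, for $l\in K$, and each token of step 2. Subtracting integer multiples of the latter tokens shows that, after step 2, the stabilizer group contains $(e_l,A_Ke_l)/Q$ for every $l\in K$. By Eq. (B1), its phase is $\tau_l/D$ for some $\tau_l\in\mathbb Z_D$. The vector $\tau$ does not depend on $(j,h)$.

By (R3), the element $(x,A_Kx)/Q$ has phase $x\cdot\tau/D$. Let $w=(A_Kx-z)/D$, which is an integer vector. Then

$$(x,z)/Q=(x,A_Kx)/Q-(0,Qw).$$

By Eq. (B1) and (R3), the last token of the round lies in the stabilizer group, and its only allowed output is

$$y=\frac{x\cdot\tau}{D}+\frac{x\cdot w}{2}=\frac{x\cdot\tau}{D}+\frac{x\cdot A_Kx-x\cdot z}{2D}\pmod1 .$$

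Let $z'$ and $\tau'$ be the last $m$ entries of $z$ and $\tau$ on $K$, and put $\ell=2\tau'$. Since $z'\equiv a_j+2Bh\pmod D$,

$$\tfrac12\,x\cdot A_Kx=2a_j\cdot h+2h\cdot Bh\equiv a_j\cdot h+h\cdot z'\pmod D.$$

An allowed output therefore satisfies

$$y+\frac{x\cdot z}{2D}-\frac{h\cdot z'}{D}=\frac{\tau_j+(\ell+a_j)\cdot h}{D}\pmod 1.\tag{B4}$$

*The answers of a fixed latent state.* Let $\lambda$ be any latent state. Suppose the model is in state $\lambda$ at the end of step 1. For a given $K$ and $j$, its output $y$ in step 3 is a function of $(h,z)$ alone, defined for all $h$ and $z$ with entries in $\{0,\dots,D-1\}$. Hence

$$f_j\big(h,(z_1,z_2),z'\big)=\chi\Big(-y-\frac{x\cdot z}{2D}+\frac{h\cdot z'}{D}\Big)$$

defines functions $f_1,f_2$ that depend on $(\lambda,K)$ but not on $A$. Call $K$ *favorable for $\lambda$* if $A_K$ satisfies the event of Lemma 4 for these functions.

Now let $\lambda$ be the state actually reached after step 1. By Eq. (B4), each $h$ that is answered correctly contributes the same value $\chi_D(-\tau_j)$ to the average $C_j(\ell)$. If a fraction $\rho_j$ of the $h$ are answered correctly, then $|C_j(\ell)|\ge2\rho_j-1$. When $K$ is not favorable for $\lambda$, one of $\rho_1,\rho_2$ is therefore below $5/8$. The success probability given $A$ and $K$ is then at most $13/16$.

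*Counting latent states.* For a fixed $\lambda$, the $P$ lines are favorable independently, each with probability at most $Q^{-8}$. At least $P/4$ of them are favorable with probability at most

$$2^PQ^{-2P}\le Q^{-3P/2}.$$

Take a union bound over the at most $Q^P$ latent states. Except with probability $Q^{-P/2}\le1/64$ over $A$, every latent state has fewer than $P/4$ favorable lines. This includes the state actually reached, which does not depend on $K$. The round therefore succeeds with probability at most

$$\frac1{64}+\frac14+\frac34\cdot\frac{13}{16}=\frac78 .\qquad∎$$
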